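# Nearly linear complexity SimRank computation for directed graphs and decay factors close to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a randomized algorithm that approximates all SimRank scores of an arbitrary weighted directed graph, with $n$ vertices and $m$ edges, to additive error $\varepsilon$ in $\widetilde O(m+n\varepsilon^{-10})$ arithmetic operations. The decay factor $c$ enters this bound only through powers of $\log\frac1{1-c}$. Earlier subquadratic methods depend at least polynomially on $\frac1{1-c}$. The scores are returned in factored form. The algorithm also returns a positive diagonal correction for which the exact solution of the discrete Lyapunov equation matches every score to relative error $\varepsilon$. The proof combines an entrywise sparsification theorem for Lyapunov equations with nonnegative coefficients and an inexact Newton method for the diagonal. As a consequence, if all expected meeting times of a Markov chain, reversible or not, are finite and polynomially bounded, then they can be approximated in nearly linear time up to any fixed fraction of the largest one.

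**Keywords:** SimRank, directed graph, Lyapunov equation, sparsification, inverse $M$-matrix, meeting time

## 1. Introduction

This paper presents a method for computing SimRank [1] whose cost is almost independent of the decay factor $c$.

The score of two vertices equals $\mathbb E\,c^\tau$, where $\tau$ is the meeting time of two random walks started at them. The measure therefore sees walks of about $T=1/(1-c)$ steps. For the usual value $c=0.6$ it is local. Global structure appears as $c\to1$, and in the limit one recovers the expected meeting distance from which SimRank was derived in [1]. The same limit governs evolutionary dynamics on graphs [2, 3]. The relevant $T$ can be large: on a cycle it has order $n^2$.

Kusumoto, Maehara and Kawarabayashi [4, 5] reduced SimRank to the estimation of one diagonal matrix. Oseledets, Ovchinnikov and Katrutsa [6] observed that the linear system for this diagonal has an inverse $M$-matrix. Aiming at linear complexity, they bounded its condition number and applied inexact GMRES, with products computed from a truncated Neumann series. Both parts of their method deteriorate as $c\to1$: the condition number bound grows with $T$, and the series needs about $T$ terms.

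We keep this two-part scheme and replace each part. The series is summed by repeated squaring, with random sparsification after each squaring. We prove that sparsification changes every entry of the Lyapunov solution only slightly, however long the walks are. The diagonal is found from a penalized equation, and a resolvent estimate shows that polylogarithmically many inexact products suffice for fixed accuracy. The result is a provably nearly linear algorithm for every directed graph, whenever $\varepsilon$ is fixed and $T$ is polynomial in $n$.

## 2. Problem Statement

Let $A$ be the column-normalized adjacency matrix of a directed graph with $n\ge2$ vertices and $m$ edges. We assume only that $A$ is nonnegative with column sums at most $1$. Weights, loops and vertices without in-neighbours are thus allowed. For $c\in(0,1)$ put
$$q=\sqrt c,\qquad T=\frac1{1-c},\qquad P=qA^\top .$$
The SimRank matrix $S$ is the solution of
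$$S=PSP^\top+D,\qquad D\text{ diagonal},\qquad S_{aa}=1\ \text{ for all }a. \tag{1}$$

For a nonnegative matrix $Q$ with row sums at most $q$, let
$$\mathcal L_Q(K)=\sum_{t\ge0}Q^tK(Q^\top)^t$$
be the solution of the Lyapunov equation $U=QUQ^\top+K$. For a vector $x$, put $S(x)=\mathcal L_P(\operatorname{diag}x)$ and let $Fx$ be the diagonal of $S(x)$. Then (1) is equivalent to
$$Fx=\mathbf 1. \tag{2}$$

We write $\|\cdot\|$ for the vector $\infty$-norm and its induced matrix norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Inequalities between vectors or matrices are entrywise, as are products and functions of vectors. We count operations in exact real arithmetic, including square roots, logarithms, and uniform and Gaussian sampling. The notation $\widetilde O$ hides fixed powers of $\log\frac{nT}{\varepsilon\delta}$, where $\varepsilon$ is the accuracy under discussion and $\delta$ is the failure probability.

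**Theorem 1.** *Let $A$ and $c$ be as above, and let $\varepsilon,\delta\in(0,1/2)$. A randomized algorithm computes, in $\widetilde O(m+n\varepsilon^{-10})$ operations, a vector $x>0$ and a matrix $Y$ with $n$ rows and $O(\varepsilon^{-2}\log(n/\delta))$ columns such that, with probability at least $1-\delta$,*
$$(1-\varepsilon)S\le S(x)\le(1+\varepsilon)S,\qquad \|YY^\top-S\|_{\max}\le\varepsilon .$$

A single-pair query is then one inner product of two rows of $Y$, and a single-source query is $n$ such products. The first guarantee concerns $S(x)$. We do not claim that $x$ is entrywise close to the diagonal of $D$.

## 3. Sparsified diagonal estimation method

The method has two components:

1. An estimate that allows (2) to be solved with few inexact products, although $F$ may be badly conditioned (Section 3.1).
2. An approximate product $x\mapsto Fx$ whose cost is polylogarithmic in $T$ (Sections 3.2 and 3.3).

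### 3.1 Estimation of the resolvent of $F$

We first record the standard probabilistic meaning of $F$.

**Lemma 1.** *We have $F=(I-R)^{-1}$, where $R\ge0$ and $\|R\|\le c$. If $\|Fx-\mathbf 1\|\le\varepsilon$, then $(1-\varepsilon)S\le S(x)\le(1+\varepsilon)S$.*

*Proof.* Run two independent walkers with transition matrix $P$. A walker at $a$ dies with probability $1-\sum_bP_{ab}$. The walkers meet when both are alive and at the same vertex.

For walkers started at $a$ and $b$, the entry $S(x)_{ab}$ is the expected sum of $x_z$ over all meetings, where $z$ is the place of the meeting. Let $R_{az}$ be the probability that two walkers started at $a$ have their next meeting at $z$. Both must survive one step, so $\|R\|\le c$. The Markov property gives $F=I+RF$.

Let $\omega_{ab}(z)$ be the probability that the first meeting, counting time $0$, takes place at $z$. The Markov property also gives
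$$S(x)_{ab}=\sum_z\omega_{ab}(z)(Fx)_z .$$
Taking $x=F^{-1}\mathbf 1$ yields $S_{ab}=\sum_z\omega_{ab}(z)$, and the second claim follows. ∎

Thus a small residual is enough. The next lemma controls the Newton systems that will produce one.

**Lemma 2.** *Let $x>0$, $\beta>0$ and $C=\beta F\operatorname{diag}x$, and suppose that $\|C\|\le\beta_1$ with $\beta_1\ge2$. Put $\gamma=1/(\beta_1+1)$ and $M=I-\gamma(I+C)$. There is a number $\kappa=O(\beta_1\log\beta_1)$, depending only on $\beta_1$ and at least $1$, such that*
$$\|(I+C)^{-1}\|\le2,\qquad \|(I+C)M^k\|\le\kappa\,(1-\gamma/2)^k\quad(k\ge0).$$

*Proof.* By Lemma 1, the matrix $L=C^{-1}=\beta^{-1}(\operatorname{diag}x)^{-1}(I-R)$ has nonpositive off-diagonal entries and positive row sums. Hence $e^{-tL}$ is nonnegative, has row sums at most $1$, and decays exponentially. It follows that $\|(I+L)^{-1}\|\le1$. The first bound comes from $(I+C)^{-1}=I-(I+L)^{-1}$.

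We have $\int_0^\infty \frac{t^j}{j!}e^{-tL}\,dt=C^{j+1}$. So, for complex $w$ with $\operatorname{Re}w\le1/(2\beta_1)$, the matrix $L-w$ is invertible and
$$\|(L-w)^{-1}\|\le\Big\|\int_0^\infty e^{t/(2\beta_1)}e^{-tL}\,dt\Big\|\le\sum_{j\ge0}\frac{\beta_1^{j+1}}{(2\beta_1)^j}=2\beta_1 .$$

Suppose that $|z-\beta_1|\ge\beta_1+\frac12$. Then $|z|\ge\frac12$, and $w=1/z$ satisfies $\operatorname{Re}w\le1/(2\beta_1)$. Therefore $(z-C)^{-1}=wI+w^2(L-w)^{-1}$ exists. In particular, the spectrum of $C$ lies inside the circle $|z-\beta_1|=\beta_1+\frac12$. On this circle,
$$\|(z-C)^{-1}\|\le\frac{5\beta_1}{|z|^2},\qquad |1+z|\le3|z|,\qquad |1-\gamma(1+z)|=1-\frac\gamma2 .$$
Cauchy's formula gives
$$\|(I+C)M^k\|\le(1-\gamma/2)^k\,\frac{15\beta_1}{2\pi}\oint\frac{|dz|}{|z|}.$$
At arc distance $t$ from the point $-\frac12$ we have $|z|\ge\max(\frac12,t/\pi)$. So the integral is $O(\log\beta_1)$. ∎

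### 3.2 Sparsification of the Lyapunov equation

**A reference measure.** The solvers of Cohen et al. [7, 8] solve the PageRank system $(I-P^\top)y=\mathbf 1$ to residual $\varepsilon$, with high probability, in $O((m+n)\log^{O(1)}(nT/\varepsilon))$ operations. We ask for residual at most $\frac12$ in the $\infty$-norm. This can be checked, and the call repeated if necessary. Then $P^\top y\le y$, $y\ge\frac12$ and $\sum_ay_a\le\frac{3n}{2(1-q)}$. Normalizing $y$ gives a probability vector $\pi$ with
$$\pi^\top P\le\pi^\top,\qquad \pi_{\min}\ge\frac{1-q}{3n}.$$
Put $\Pi=\operatorname{diag}\pi$ and
$$\Lambda=\log\frac{en}{(1-q)\pi_{\min}}=O(\log(nT)).$$

Call $Q$ *admissible* if $Q\ge0$, its row sums are at most $q$, and $\pi^\top Q\le\pi^\top$. Squaring and deleting entries both preserve admissibility. We shall split $\Pi Q$ into well-connected pieces and sample each piece.

**One piece.** Let $B\ge0$ have row sums $d_a$ and column sums $d'_b$. We ignore its zero rows and columns. The *size* $N$ of $B$ is the total number of remaining rows and columns. Write $\|g\|_d^2=\sum_ad_ag_a^2$. For $0<\lambda\le1$, call $B$ a *$\lambda$-expander* if, for all vectors $g,g'$,
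$$\sum_{a,b}B_{ab}(g_a-g'_b)^2\ge\lambda\min_{s\in\mathbb R}\big(\|g-s\mathbf 1\|_d^2+\|g'-s\mathbf 1\|_{d'}^2\big). \tag{3}$$
This says that the weighted bipartite graph of $B$ has normalized spectral gap at least $\lambda$. Expanding the squares shows that every nonnegative matrix of rank one is a $1$-expander.

A *sample* from $B$ is drawn by choosing one of its $N$ rows and columns uniformly, and then an entry of it with probability proportional to its value. The following construction is the sampling and patching scheme of [9].

**Lemma 3.** *Let $0<\zeta\le1$, and let $\mathcal F\subset[0,1]^n$ be a fixed family of at most $4n$ vectors. From $O(N\zeta^{-2}\log(n/\delta))$ samples, and without knowing $\mathcal F$, one can construct a matrix $\widetilde B$ with that order of nonzero entries and with the following properties. With probability at least $1-\delta$, it is nonnegative, it has the row and column sums of $B$, and $E=\widetilde B-B$ satisfies*
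$$|g^\top Eg'|\le\zeta\|g\|_d\|g'\|_{d'}\quad\text{for all }g,g', \tag{4}$$
$$|(Ef)_a|\le\zeta d_a\quad\text{for all }a\text{ and all }f\in\mathcal F. \tag{5}$$

*Proof.* The entry $(a,b)$ is drawn with probability $p_{ab}=B_{ab}(1/d_a+1/d'_b)/N$. Assign to it the matrix $Z=(B_{ab}/p_{ab})e_ae_b^\top$, so that $\mathbb EZ=B$. Let $\widehat B$ be the average over all samples.

The matrix $\bar Z=(\operatorname{diag}d)^{-1/2}Z(\operatorname{diag}d')^{-1/2}$ has spectral norm at most $N/2$. The matrix $\mathbb E\bar Z\bar Z^\top$ is diagonal, with entries $\sum_bNB_{ab}/(d_a+d'_b)\le N$. The same bound holds for $\mathbb E\bar Z^\top\bar Z$.

We use the matrix Bernstein inequality [10, Theorem 1.6]. It says that a sum of independent centered matrices, with $N$ rows and columns in total, norms at most $\ell$, and both total variances at most $\sigma^2$ in norm, has norm at least $t$ with probability at most $N\exp(-t^2/(2\sigma^2+2\ell t/3))$. This gives (4) for $\widehat B-B$, with $\zeta/4$ in place of $\zeta$.

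For $f\in[0,1]^n$, the variable $(Zf)_a/d_a$ lies in $[0,N]$ and has mean at most $1$. The scalar Bernstein inequality and a union bound give (5) for $\widehat B-B$, again with $\zeta/4$. They also show that all row and column sums of $\widehat B$ have relative error at most $\zeta/4$.

The matrix $\widehat B/(1+\zeta/4)$ now has nonnegative row and column deficits, at most $\zeta d_a/2$ and $\zeta d'_b/2$, with equal totals. Fill them greedily by a nonnegative matrix $B'$, exhausting one row or column with each new entry. Then $\widetilde B=\widehat B/(1+\zeta/4)+B'$ has the required sums, and
$$E=\frac{\widehat B-B}{1+\zeta/4}-\frac{\zeta/4}{1+\zeta/4}B+B' .$$
By Cauchy–Schwarz, a nonnegative matrix with row sums at most $\vartheta d$ and column sums at most $\vartheta d'$ satisfies (4) and (5) with constant $\vartheta$. The three terms therefore contribute at most $\zeta/4$, $\zeta/4$ and $\zeta/2$. ∎

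The spectral bound (4) alone is too weak for a walk started at one vertex, because its density with respect to $\pi$ can be very large. Together with (5), it yields a bound that is homogeneous of degree one in the density.

**Lemma 4.** *Let $B$ be a $\lambda$-expander, let $\zeta\le\lambda/2$, and let $\widetilde B$ have the properties in Lemma 3. Put $\alpha=18\zeta\lambda^{-3/2}$. For all $f\in\mathcal F$, all $h,h'\ge0$ and all $y\in[0,1]^n$,*
$$|h^\top Ef|\le\alpha\Big(\sum_{a,b}\widetilde B_{ab}\big(\sqrt{h_a}-\sqrt{h'_b}\big)^2+\sum_{a,b}B_{ab}h_a(f_b-y_a)^2\Big).$$

*Proof.* Denote the two sums by $\widetilde H$ and $V$. Let $H$ be the first sum with $B$ in place of $\widetilde B$. By (3) there is $s\ge0$ such that
$$\|\sqrt h-s\mathbf 1\|_d^2+\|\sqrt{h'}-s\mathbf 1\|_{d'}^2\le H/\lambda .$$
All row and column sums of $E$ vanish. Hence, by (4),
$$|\widetilde H-H|=2\big|(\sqrt h-s\mathbf 1)^\top E(\sqrt{h'}-s\mathbf 1)\big|\le\zeta H/\lambda\le H/2,$$
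and so $H\le2\widetilde H$. For the same reason,
$$h^\top Ef=\sum_a(h_a-s^2)(Ef)_a .$$

Call row $a$ typical if $s/2\le\sqrt{h_a}\le2s$. For any other row, $|h_a-s^2|\le3(\sqrt{h_a}-s)^2$. By (5), the atypical rows contribute at most $3\zeta H/\lambda$ in absolute value.

Let $g_a=h_a-s^2$ on typical rows and $g_a=0$ elsewhere. Then $\|g\|_d\le3s\sqrt{H/\lambda}$. Applying (3) to $y$ and $f$ gives a number $t$ with
$$\lambda s^2\|f-t\mathbf 1\|_{d'}^2\le s^2\sum_{a,b}B_{ab}(f_b-y_a)^2\le4V+4H/\lambda .$$
For the last inequality, use $s^2\le4h_a$ when $\sqrt{h_a}\ge s/2$. In the remaining rows use $s^2\le4(\sqrt{h_a}-s)^2$ and $|f_b-y_a|\le1$. Now (4) gives
$$|g^\top Ef|=|g^\top E(f-t\mathbf 1)|\le6\zeta\lambda^{-1/2}(V+H/\lambda).$$
The two contributions total at most $9\zeta\lambda^{-3/2}(H+V)\le\alpha(\widetilde H+V)$. ∎

**Summation over time.** The first term in Lemma 4 is paid for by the entropy of the walk. For admissible $Q$ and $\mu\ge0$, put $h=\mu/\pi$, $h'=(Q^\top\mu)/\pi$, and
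$$\mathcal H_Q(\mu)=\sum_{a,b}\pi_aQ_{ab}\big(\sqrt{h_a}-\sqrt{h'_b}\big)^2 .$$

**Lemma 5.** *If $Q$ is admissible and $\mu_t=(Q^\top)^te_z$, then $\sum_{t\ge0}\mathcal H_Q(\mu_t)\le\Lambda$.*

*Proof.* Let $q_a$ be the row sums of $Q$, and let $\Phi(\mu)=\sum_a\mu_a\log(\mu_a/\pi_a)$. We use $(\sqrt u-\sqrt v)^2\le u\log(u/v)-u+v$. The linear terms have a nonpositive sum, because
$$\sum_{a,b}\pi_aQ_{ab}h'_b\le\sum_b\pi_bh'_b=\sum_{a,b}\pi_aQ_{ab}h_a .$$
Therefore
$$\mathcal H_Q(\mu)\le\sum_{a,b}\pi_aQ_{ab}h_a\log\frac{h_a}{h'_b}=\Phi(\mu)-\Phi(Q^\top\mu)+\sum_a(1-q_a)\mu_a\log\frac{\pi_a}{\mu_a}.$$

The numbers $w_{t,a}=(1-q_a)\mu_t(a)$ form the joint distribution of the time and place of death of the walker. We have $\pi_a/\mu_t(a)\le1/w_{t,a}$ and $\Phi(\mu_t)\to0$. Summing over $t$ gives
$$\sum_t\mathcal H_Q(\mu_t)\le\log\frac1{\pi_z}+\sum_{t,a}w_{t,a}\log\frac1{w_{t,a}}.$$
The place of death has entropy at most $\log n$. The time has mean at most $q/(1-q)$, so comparison with the geometric distribution bounds its entropy by $\log\frac e{1-q}$. ∎

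The second term in Lemma 4 will be absorbed by a small quadratic perturbation of the solution.

**Theorem 2.** *Let $Q$ be admissible, and let $\Pi Q=\sum_{j=1}^{\ell}B_j$ be a sum of $\lambda$-expanders. For $0<\xi\le1$, apply Lemma 3 to every $B_j$ with $\zeta=\xi\lambda^{3/2}/(288\Lambda)$ and failure probability $\delta/\ell$. Put $\widetilde Q=\Pi^{-1}\sum_j\widetilde B_j$. For every fixed matrix $K\ge0$, with probability at least $1-\delta$, the matrix $\widetilde Q$ is admissible, has the row sums of $Q$, and satisfies*
$$\|\mathcal L_{\widetilde Q}(K)-\mathcal L_Q(K)\|_{\max}\le\xi\,\|\mathcal L_Q(K)\|_{\max}.$$

*Proof.* Put $U=\mathcal L_Q(K)$ and $\widetilde U=\mathcal L_{\widetilde Q}(K)$. We may assume that $\|U\|_{\max}=1$. Let $\mathcal F$ consist of the columns of $U$, the rows of $QU$, and the entrywise squares of these $2n$ vectors. Suppose that Lemma 3 succeeds on every piece. Then $\Pi\widetilde Q$ and $\Pi Q$ have the same row and column sums, which proves the first two claims. Write $\mathcal H=\mathcal H_{\widetilde Q}$.

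*One walker.* Let $f$ be a column of $U$ or a row of $QU$, and put $\Gamma=Q(f^2)-(Qf)^2$. Since $Q$ is substochastic,
$$\sum_bQ_{ab}\big(f_b-(Qf)_a\big)^2\le\Gamma_a .$$
For $\mu\ge0$, sum Lemma 4 over the pieces, with $h=\mu/\pi$ and $h'=(\widetilde Q^\top\mu)/\pi$. Use $y=Qf$ for the test vector $f$, and $y=(Qf)^2$ for the test vector $f^2$. This gives
$$|\mu^\top(\widetilde Q-Q)f|\le\alpha\big(\mathcal H(\mu)+\mu^\top\Gamma\big),\qquad |\mu^\top(\widetilde Q-Q)f^2|\le\alpha\big(\mathcal H(\mu)+4\mu^\top\Gamma\big).$$

Set $\theta=2\alpha=\xi/(8\Lambda)\le\frac14$, and let $\varphi_\pm(s)=s\pm\theta s^2$ act entrywise. Then
$$|\mu^\top(\widetilde Q-Q)\varphi_\pm(f)|\le\theta\big(\mathcal H(\mu)+\mu^\top\Gamma\big),\qquad Q\varphi_\pm(f)=\varphi_\pm(Qf)\pm\theta\Gamma .$$
The terms containing $\Gamma$ cancel, and we obtain
$$\mu^\top\widetilde Q\varphi_-(f)\le\mu^\top\varphi_-(Qf)+\theta\mathcal H(\mu),\qquad \mu^\top\widetilde Q\varphi_+(f)\ge\mu^\top\varphi_+(Qf)-\theta\mathcal H(\mu). \tag{6}$$
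These inequalities hold for all $\mu\ge0$ at once, so $\mu$ may depend on $\widetilde Q$.

*Two walkers.* Fix $a,b$, and let $\mu_t=(\widetilde Q^\top)^te_a$ and $\nu_t=(\widetilde Q^\top)^te_b$. Each of these vectors has total mass at most $1$. Apply (6) first to the columns of $U$ and then to the rows of $QU$:
$$\begin{aligned}\mu_{t+1}^\top\varphi_-(U)\nu_{t+1}&\le\mu_t^\top\varphi_-(QU)\nu_{t+1}+\theta\mathcal H(\mu_t)\\&\le\mu_t^\top\varphi_-(QUQ^\top)\nu_t+\theta\mathcal H(\mu_t)+\theta\mathcal H(\nu_t).\end{aligned}$$
Here $QUQ^\top=U-K$, and all entries of this matrix and of $U$ lie in $[0,1]$. Since $K\ge0$,
$$\varphi_-(U-K)\le\varphi_-(U)-(1-2\theta)K .$$
Now sum over $t$. The terms $\mu_t^\top\varphi_-(U)\nu_t$ telescope, and $\sum_t\mu_t^\top K\nu_t=\widetilde U_{ab}$. Lemma 5 gives
$$(1-2\theta)\widetilde U_{ab}\le U_{ab}+2\theta\Lambda .$$
The same argument with $\varphi_+(U-K)\ge\varphi_+(U)-(1+2\theta)K$ gives
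$$(1+2\theta)\widetilde U_{ab}\ge U_{ab}-2\theta\Lambda .$$
Hence $|\widetilde U_{ab}-U_{ab}|\le4\theta(1+\Lambda)\le8\theta\Lambda=\xi$. ∎

### 3.3 Fast approximate matrix-by-vector product

We need two ways to split an admissible matrix into expanders.

**Splitting a square.** We have $\Pi Q^2=\sum_z(\Pi Qe_z)(e_z^\top Q)$. The nonzero terms are $1$-expanders, of total size at most $2\operatorname{nnz}(Q)$. They can be sampled from their two factors, without forming $Q^2$.

**Splitting a general matrix.** First delete all entries of $Q$ smaller than $\xi/(2nT)$, obtaining $Q^\circ$. If $K\ge0$ and $U=\mathcal L_Q(K)$, then
$$U-\mathcal L_{Q^\circ}(K)=\mathcal L_{Q^\circ}\big(QUQ^\top-Q^\circ U(Q^\circ)^\top\big).$$
Since $\|Q-Q^\circ\|\le\xi/(2T)$, this difference has entries at most $\xi\|U\|_{\max}$.

The nonzero entries of $\Pi Q^\circ$ fall into $O(\log(nT/\xi))$ classes, within which they differ by a factor of at most $2$. Regard each class as an unweighted bipartite graph.

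Saranurak and Wang [11, Theorem 1.2] partition a graph with $k$ edges into induced subgraphs of conductance at least $\phi$, cutting $O(\phi k\log^3k)$ edges. Their algorithm succeeds with high probability and takes $O(\phi^{-1}k\log^4k)$ time. Choose $\phi=\Theta(\log^{-3}n)$ so that at most half of the edges are cut, and repeat on the cut edges. There are $O(\log n)$ rounds per class, and the pieces in one round are vertex-disjoint.

By Cheeger's inequality, the pieces with their weights restored are $\lambda$-expanders with $\lambda=\Omega(\log^{-6}n)$. Their total size is $\widetilde O(n)$, and the cost is $\widetilde O(n+\operatorname{nnz}(Q))$. The gaps can be tested, up to a factor of $2$, by the power method. Repeating unsuccessful calls therefore lowers the failure probability to $\delta$ at polylogarithmic cost.

Let $\operatorname{Sparsify}(Q)$ denote this thresholding and splitting, followed by the sampling in Theorem 2. Its output has $\widetilde O(n\xi^{-2})$ nonzero entries. Once prefix sums are stored, each sample costs $O(\log n)$ operations.

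Algorithm 1 is Smith's doubling iteration [12], based on the identity
$$\mathcal L_Q(K)=\mathcal L_{Q^2}(K+QKQ^\top), \tag{7}$$
with the coefficient sparsified and the right-hand side sketched.

---

**Algorithm 1: Approximate Lyapunov solution**

**Data:** $x\ge0$ and accuracy $\eta\in(0,1)$.
**Result:** a factor $Y$ with $YY^\top\approx S(x)$.

1. Set $J=\lceil\log_2(T\log(6/\eta))\rceil$, $\xi=\eta/(30(J+1))$ and $r=\Theta(\xi^{-2}\log(nJ/\delta))$.
2. Set $Q_0=\operatorname{Sparsify}(P)$.
3. For $i=0,\dots,J-1$, sample the rank-one splitting of $\Pi Q_i^2$ as in Theorem 2. Apply $\operatorname{Sparsify}$ to the result, obtaining $Q_{i+1}$.
4. Set $Z_0=(\operatorname{diag}x)^{1/2}$. For $i=0,\dots,J$, set $Y_i=Z_iG_i$ and, if $i<J$, set $Z_{i+1}=[\,Y_i,\ Q_iY_i\,]$. Each $G_i$ has $r$ columns and fresh independent $\mathcal N(0,1/r)$ entries.
5. Return $Y=Y_J$.

---

**Theorem 3.** *Fix $\eta$. After $\widetilde O(m+n)$ operations of preprocessing, Algorithm 1 takes $\widetilde O(n\eta^{-4})$ operations. For every fixed $x\ge0$, with probability at least $1-\delta$,*
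$$\|YY^\top-S(x)\|_{\max}\le\eta\|Fx\| .$$

*Proof.* The preprocessing computes $\pi$, the splitting of $P$ and its sampling tables. Each $Q_i$ has $\widetilde O(n\xi^{-2})$ nonzero entries. The intermediate matrices in step 3 have $\widetilde O(n\xi^{-4})$ nonzero entries. Each iteration of step 4 costs $O(r\operatorname{nnz}(Q_i)+nr^2)$. This proves the time bound.

Since $S(x)$ is positive semidefinite, $\sigma:=\|Fx\|=\|S(x)\|_{\max}$. For the analysis only, define
$$K_0=\operatorname{diag}x,\qquad K_{i+1}=K_i+Q_iK_iQ_i^\top .$$
These matrices are nonnegative, and $K_{i+1}$ is determined before $Q_{i+1}$ is sampled. We can therefore apply Theorem 2 conditionally at every sampling step, with failure probability $\delta/(4J+4)$. Those steps and the splittings all succeed with probability at least $1-\frac{3\delta}4$, after the splitting calls are amplified sufficiently.

By (7), the passage from $S(x)$ to $\mathcal L_{Q_J}(K_J)$ consists of $3J+2$ sampling or thresholding operations. Each changes the current solution by at most $\xi$ times its largest entry. The total change is at most $((1+\xi)^{3J+2}-1)\sigma\le\eta\sigma/3$.

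The row sums of $Q_J$ are at most $q^{2^J}$. Hence
$$\mathcal L_{Q_J}(K_J)-K_J=Q_J\mathcal L_{Q_J}(K_J)Q_J^\top$$
has entries at most $2\sigma c^{2^J}\le\eta\sigma/3$.

It remains to compare $YY^\top$ with $K_J$. Condition on all the $Q_i$. Let $\mathcal M_i$ apply the maps $K\mapsto K+Q_jKQ_j^\top$ for $j=i,\dots,J-1$, in that order. Then
$$\mathcal M_0(Z_0Z_0^\top)=K_J,\qquad \mathcal M_i(Y_iY_i^\top)=\mathcal M_{i+1}(Z_{i+1}Z_{i+1}^\top),\qquad \mathcal M_J(Y_JY_J^\top)=YY^\top .$$
For a fixed vector $v$, we have $v^\top\mathcal M_i(ZZ^\top)v=\|WZ\|_{\mathrm F}^2$, where $W$ depends only on $v$, $i$ and the $Q_j$.

Right multiplication by $G_i$ preserves the squared Frobenius norm of a fixed matrix within $1\pm\xi$, except with probability $2e^{-r\xi^2/8}$. This is the usual $\chi^2$ tail bound. Apply it to $WZ_i$ for every $i$ and every $v=e_a\pm e_b$. With probability at least $1-\delta/4$, each $v^\top YY^\top v$ lies between $(1-\xi)^{J+1}$ and $(1+\xi)^{J+1}$ times $v^\top K_Jv$. Polarization and $\|K_J\|_{\max}\le2\sigma$ give $\|YY^\top-K_J\|_{\max}\le\eta\sigma/3$. ∎

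The squared row norms of $Y$ thus approximate $Fx$ with error at most $\eta\|Fx\|$. Every call uses fresh samples, so its input may depend on earlier answers.

### 3.4 Putting it all together

Theorem 3 applies to nonnegative vectors, and it would be inaccurate on a difference of two large ones. We therefore keep $x$ positive and $Fx$ bounded throughout.

Let $\beta\ge2$ be the least integer such that $1+\log(100\beta T)\le\varepsilon\beta$. Then $\beta=O(\varepsilon^{-1}\log(T/\varepsilon))$. Put $\beta_1=\beta+1$, take $\gamma$ and $\kappa$ from Lemma 2, and define
$$x_0=\frac1{50\beta T},\qquad \eta=\frac1{320\beta_1\kappa},\qquad g(x)=\log(x/x_0)+\beta Fx .$$
Algorithm 2 follows the solution of $g(x)=\ell\mathbf 1$ from $\ell=0$ to $\ell=\beta$.

---

**Algorithm 2: Estimation of the diagonal**

All products with $F$ use Algorithm 1 with accuracy $\eta$.

1. Set $x=x_0\mathbf 1$.
2. For $\ell=0,\frac1{50},\dots,\beta-\frac1{50}$:
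   - Compute an approximation $\rho_0$ to $(\ell+\frac1{50})\mathbf 1-g(x)$. Let $C=\beta F\operatorname{diag}x$.
   - Starting from $v=0$, repeat $v\leftarrow v+\gamma(\rho_0-v-Cv)$ a total of $\lceil4\gamma^{-1}\log(40\kappa)\rceil$ times. Evaluate $Cv$ from the positive and negative parts of $v$ separately.
   - Set $x\leftarrow x(\mathbf 1+v)$.
3. Return $x$.

---

*Proof of Theorem 1.* There are $O(\beta^2\log\beta)=\widetilde O(\varepsilon^{-2})$ calls to Algorithm 1. Each costs $\widetilde O(n\eta^{-4})=\widetilde O(n\varepsilon^{-8})$, and they share one preprocessing. Choose their failure probabilities to have sum at most $\delta/2$, and assume that all calls succeed.

We prove by induction that, at level $\ell$,
$$x>0,\qquad \|g(x)-\ell\mathbf 1\|\le\tfrac1{50}. \tag{8}$$
At $\ell=0$ this follows from $\|F\|\le T$.

*A maximum principle.* Assume (8), and let $a$ maximize $u=Fx$. If $x_a\ge x_0$, then $\beta u_a\le\ell+\frac1{50}$. Otherwise $u=x+Ru$ gives $u_a\le x_0+cu_a$, so $\beta u_a\le\frac1{50}$. In either case,
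$$\|C\|=\beta\|Fx\|\le\beta_1. \tag{9}$$
Thus Lemma 2 applies. Also, $\rho_0$ is computed with error at most $\eta\beta_1\le\frac1{200}$, so $\|\rho_0\|\le\frac9{200}$.

*The inner iteration.* Let $v_k$ be the iterates, and put $\rho_k=\rho_0-(I+C)v_k$. Let $\Delta_k$ be the error in the computed product $Cv_k$. By Theorem 3, (9) and Lemma 2,
$$\|\Delta_k\|\le2\eta\beta_1\|v_k\|\le4\eta\beta_1(\|\rho_0\|+\|\rho_k\|).$$
The residuals satisfy $\rho_{k+1}=M\rho_k+\gamma(I+C)\Delta_k$. Lemma 2 also gives $\|M^k\|\le2\kappa(1-\gamma/2)^k$. Since $4\eta\beta_1\kappa=\frac1{80}$,
$$\|\rho_k\|\le2\kappa(1-\tfrac\gamma2)^k\|\rho_0\|+\frac\gamma{80}\sum_{j<k}(1-\tfrac\gamma2)^{k-1-j}\big(\|\rho_0\|+\|\rho_j\|\big).$$
By induction $\|\rho_k\|\le z_k$, where
$$z_0=2\kappa\|\rho_0\|,\qquad z_{k+1}=(1-\tfrac\gamma2)z_k+\tfrac\gamma{80}(\|\rho_0\|+z_k).$$
This recurrence gives
$$z_k\le\big(2\kappa(1-\gamma/4)^k+\tfrac1{20}\big)\|\rho_0\| .$$
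The final residual is therefore at most $\|\rho_0\|/10\le\frac1{200}$. Lemma 2 then gives $\|v\|\le\frac1{10}$.

*The update.* The new vector is positive, and
$$g(x(\mathbf 1+v))-g(x)=(I+C)v+\big(\log(\mathbf 1+v)-v\big).$$
The last term has norm at most $\|v\|^2\le\frac1{100}$. The error at level $\ell+\frac1{50}$ is thus at most $\frac1{200}+\frac1{200}+\frac1{100}=\frac1{50}$. This proves (8).

*The output.* At $\ell=\beta$, the bound (9) gives $x\le Fx\le(1+1/\beta)\mathbf 1\le2\cdot\mathbf 1$. By (8),
$$\beta(Fx)_a\ge\beta-1-\log(2/x_0)\ge(1-\varepsilon)\beta .$$
Hence $\|Fx-\mathbf 1\|\le\varepsilon$, and Lemma 1 gives the relative bound on $S(x)$.

Call Algorithm 1 once more on this $x$. Then multiply its output by a Gaussian matrix with $O(\varepsilon^{-2}\log(n/\delta))$ columns. The $\chi^2$ bound and polarization show that the resulting factor has entrywise error $O(\varepsilon)$ with respect to $S$. These two steps can be made to fail with total probability at most $\delta/2$. Replacing $\varepsilon$ by a small constant multiple of it completes the proof. ∎

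## 4. Comparison with existing methods

Table 1 compares methods that prepare all pairs for querying, at fixed additive accuracy. The fourth row applies a directed Laplacian solver to the chain on pairs of vertices. Moving the walkers one after the other gives that chain $O(nm)$ transitions.

**Table 1.** Complexities for fixed $\varepsilon$ and $m\ge n$, up to powers of $\log(nT)$.

| Method | Precomputation | Stored output |
|---|---|---|
| Fixed-point iteration [1, 13] | $nmT$ | $n^2$ |
| Monte Carlo [14] | $m+nT$ | $n$ |
| SLING [15] | $mT^{O(1)}$ | $nT^{O(1)}$ |
| Solver [7, 8] on the pair chain | $nm$ | $n^2$ |
| This paper | $m$ | $n$ |

To our knowledge, no previously published method is both subquadratic in $n$ and polylogarithmic in $T$. The methods of [4, 5, 6] and the single-source method of [16] also follow walks step by step. For a small constant $T$, existing methods depend much better on $\varepsilon$ than ours. Low-parametric representations of $S$ are studied in [17].

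Several ingredients come from spectral graph algorithms:

- Sparsified repeated squaring is due to Peng and Spielman [18], and was extended to directed graphs in [9].
- Ahmadinejad et al. [19] use bipartite expanders and the rank-one splitting of a square to sparsify long directed walks. Their guarantee is spectral, in $\ell^2(\pi)$. Converting it directly to a bound at one starting vertex loses a factor $\pi_{\min}^{-1/2}$. Lemmas 4 and 5 replace this loss by a logarithm.
- Charging local errors to a quantity that decreases along a walk is similar in spirit to the analysis of regular branching programs in [20].
- Gaussian sketches of graph embeddings were used for effective resistances in [21].

Explicitly given symmetric inverse $M$-matrices admit nearly quadratic solvers [22]. Our $F$ is nonsymmetric and is available only through inexact products. Penalization, Newton continuation and contour estimates of matrix powers are classical tools. Lemma 2 is what makes their cost polylogarithmic here.

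McAvoy [3] also uses a diagonal correction. He computes all meeting times on an undirected graph directly in $O(n^3\log^2n)$ operations, in the model where one walker moves at a time. The next section gives approximations for general chains.

## 5. Application to meeting times

Let $H$ be a stochastic matrix with $m$ nonzero entries. Let $\tau_{ab}$ be the meeting time of two independent walkers that start at $a$ and $b$ and move simultaneously. Put $t_*=\max_{a,b}\mathbb E\tau_{ab}$.

**Theorem 4.** *Suppose that $t_*<\infty$. In $\widetilde O(m+n\varepsilon^{-20})$ operations, where $\widetilde O$ hides powers of $\log\frac{nt_*}{\varepsilon\delta}$, one can build a structure that, with probability at least $1-\delta$, gives every $\mathbb E\tau_{ab}$ with additive error at most $\varepsilon t_*$. A query takes $O(\varepsilon^{-4}\log(n/\delta))$ operations. The value of $t_*$ need not be known.*

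*Proof.* Take $A=H^\top$ and $c=1-1/T$, so that $S_{ab}=\mathbb E\,c^{\tau_{ab}}$. Let $\sigma$ be an independent variable with $\Pr(\sigma>t)=c^t$. Then
$$\Pr(\sigma\le\tau_{ab})=1-S_{ab},\qquad \mathbb E\min(\tau_{ab},\sigma)=T(1-S_{ab}).$$
The Markov property at time $\sigma$ gives
$$T(1-S_{ab})\le\mathbb E\tau_{ab}\le(T+t_*)(1-S_{ab}). \tag{10}$$
Run coalescing walkers from $a$, $b$ and vertex $1$. The first two have met once both have met the third. Hence $1-S_{ab}\le(1-S_{a1})+(1-S_{1b})$.

For $T=2,4,8,\dots$, apply Theorem 1 with accuracy $\frac1{100}$ and failure probability $\delta/(2T)$. Stop at the first value $T_0$ for which the computed $\max_b(1-S_{1b})$ is at most $\frac15$. Then all $1-S_{ab}$ are at most $\frac12$, so (10) gives $t_*\le T_0$. The test succeeds as soon as $T\ge6t_*$, so $T_0\le12t_*$.

Finally, apply Theorem 1 with $T=2T_0/\varepsilon$, accuracy $\varepsilon^2/48$ and failure probability $\delta/2$. Answer a query by $T(1-(YY^\top)_{ab})$. By (10), the error is at most $t_*^2/T+T\varepsilon^2/48\le\varepsilon t_*$. ∎

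The model of [3], in which one uniformly chosen walker moves at each step, is covered when an upper bound $t_0$ on its expected meeting times is known. Let $N$ be the matrix of those times, so that $N=\mathbf 1\mathbf 1^\top+\frac12(HN+NH^\top)$ off the diagonal. For $H_h=(1-h)I+hH$ and $a\ne b$, expansion gives
$$(H_hNH_h^\top-N)_{ab}=-2h(1+e_{ab}),\qquad |e_{ab}|\le2ht_0 .$$
Take $h=\varepsilon/(8t_0)$. By optional stopping, $N_{ab}$ is within a factor $1\pm\varepsilon/4$ of $2h$ times the simultaneous expected meeting time for $H_h$. Theorem 4 then applies, with $t_0$ in the logarithmic factors.

## 6. Conclusions and future work

At fixed additive accuracy, SimRank on any directed graph can be computed in time nearly linear in the size of the graph and polylogarithmic in $1/(1-c)$. The result is a complexity bound. Its power of $1/\varepsilon$ and its logarithmic factors are large, and we report no experiments.

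The most immediate problem is to lower that power. Two others are to make the method deterministic, and to approximate small distances $1-S_{ab}$ in directed graphs to relative error. Theorem 4 is nearly linear only when $\log t_*$ is polylogarithmic in $n$, so chains with exponentially long meeting times also remain open.
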